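# Root-$n$ estimation of treatment effect variable importance: a characterization, up to logarithms, for solid function classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard inference for treatment effect variable importance measures (TE-VIMs) requires learning the conditional average treatment effect (CATE) faster than $n^{-1/4}$. We find a replacement for this condition that is necessary and sufficient up to logarithmic factors. It applies to every class that is *solid* in a bounded orthonormal system, meaning that the class is preserved when coefficients shrink or change sign. No convexity, smoothness or sparsity is assumed. The condition involves one approximation-theoretic quantity, the width $w_n$ of the class.

Suppose that outcomes are bounded, the unknown covariate density is bounded above and below, and the full and reduced CATEs lie within $1/n$ of the class. Under the usual conditions on the pseudo-outcome, a difference of adjusted residual variances is asymptotically linear whenever $w_n\le c(n\log n)^{-1/2}$. Conversely, root-$n$ estimation of the CATE variance forces $w_n=O(n^{-1/2}\log^2 n)$, even in a randomized trial with a known covariate law. In the Gaussian sequence model, the same width determines the minimax rates for quadratic functional estimation, signal detection and low-bias learning over every solid subset of the unit ball, up to a factor $\log^2 n$ and an additive $1/n$.

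Keywords: Causal inference; Effect modification; Minimax rates; Quadratic functionals; Undersmoothing.

## 1 Introduction

Investigators who find that a treatment effect varies usually want to know which covariates account for the variation. Hines, Diaz-Ordaz and Vansteelandt (2022) formalized this question through TE-VIMs, which record how much CATE variance is lost when a set of covariates is ignored. Their proposal builds on the regression importance measures of Williamson et al. (2021) and includes the variance of the treatment effect (VTE) of Levy et al. (2021).

Their inference assumes that the CATE can be learned with error $o_P(n^{-1/4})$. This rate cannot be relaxed if nothing is known beyond the accuracy of the learner (Balakrishnan et al., 2023, treat the corresponding quadratic functionals). For a given model, however, it may be far from necessary. In smoothness classes, half the smoothness suffices (Bickel and Ritov, 1988; Robins et al., 2008), whereas in very sparse classes there is essentially nothing to gain (Collier et al., 2017). Such answers have been obtained one family of models at a time. Function estimation has a general theory based on metric entropy, and we know of no counterpart for explained variance.

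We supply one for solid classes. These include Sobolev balls, sparse and sparse additive models, hierarchical interaction models, and arbitrary unions and intersections of such classes in a common basis. Ignoring logarithms, the answer is as follows.

> Root-$n$ estimation is possible exactly when each CATE in the class can be approximated to within $n^{-1/4}$ by using, for each $L=1,2,4,\ldots,\sqrt n$, a block of $n/L$ basis functions taken from a prespecified list of $e^L$ blocks.

The case $L=1$ corresponds to higher-order corrections in a fixed basis. The case $L=\sqrt n$ corresponds to model selection that achieves the $n^{-1/4}$ rate. Intermediate values give root-$n$ inference where both of these fail. Our main contribution is the converse: in a solid class there is no other way to achieve it.

In Section 2 we define the width, construct the estimator and state the matching bounds. Section 3 contains examples. In Section 4 we discuss earlier work and treat the Gaussian sequence model. Proofs are in the Appendices.

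## 2 Methodology

### 2.1 Motivating the problem

We observe $n\ge3$ independent copies of $Z=(Y,A,X)\sim P$, with outcome $Y\in[0,1]$, treatment $A\in\{0,1\}$ and covariates $X\in\mathbb R^p$. Write $\mathbb P_n$ for the sample average and $\|\cdot\|$ for the $L_2(P)$ norm. Let $\pi(x)=E(A\mid X=x)$ and $\mu(a,x)=E(Y\mid A=a,X=x)$. Under consistency, exchangeability and positivity, the CATE is $\tau(x)=\mu(1,x)-\mu(0,x)$.

For $s\subseteq\{1,\ldots,p\}$, the reduced CATE and the TE-VIM are
$$\tau_s=E(\tau\mid X_{-s}),\qquad \Theta_s=\|\tau-\tau_s\|^2 .$$
Taking $s$ to be the full index set gives the VTE, denoted $\Theta_p$. Hines et al. (2022) show that the nonparametric efficient influence curve of $\Theta_s$ is $\phi_s=(\varphi-\tau_s)^2-(\varphi-\tau)^2-\Theta_s$, where
$$\varphi=\tau(X)+\frac{A-\pi(X)}{\pi(X)\{1-\pi(X)\}}\{Y-\mu(A,X)\}$$
is the pseudo-outcome. They obtain asymptotic linearity under two rate conditions:

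- **(A1)** $\|(\pi-\hat\pi)\{\mu(a,\cdot)-\hat\mu(a,\cdot)\}\|=o_P(n^{-1/2})$ for $a=0,1$.
- **(A2)** $\|\hat\tau-\tau\|+\|\hat\tau_s-\tau_s\|=o_P(n^{-1/4})$.

Randomization with known $\pi$ guarantees (A1), but does nothing for (A2). We keep (A1) and replace (A2).

### 2.2 CATE classes and their width

Fix $B\ge2$ and a reference probability measure $\nu$. Let $1,e_1,e_2,\ldots$ be a finite or countable orthonormal system in $L_2(\nu)$ with $|e_j|\le B$. For the set $s$ under study, we assume that each $e_j$ either depends only on $x_{-s}$ or satisfies $E_\nu(e_j\mid X_{-s})=0$. Let $J_s$ index the functions of the second kind. The Fourier basis and the factorial contrasts of binary covariates satisfy these requirements for every $s$ and $p$.

A nonempty set $K\subseteq\ell_2$ is **solid** if $\theta\in K$ and $|\theta'_j|\le|\theta_j|$ for all $j$ imply $\theta'\in K$. We identify $K$ with the functions $\theta_0+\sum_j\theta_je_j$, where $\theta\in K$ and the intercept is unrestricted. Let $K_s$ be the solid set of members of $K$ supported on $J_s$. Everything except $B$ may change with $n$.

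The model $\mathcal M_n(K)$ consists of the laws for which

- $\pi\in[1/B,1-1/B]$;
- $X$ has a density with respect to $\nu$ taking values in $[1/B,B]$;
- $\tau$ and $\tau_s$ are within $L_2(\nu)$ distance $1/n$ of $K$.

The density is unknown and need not be smooth. The tolerance $1/n$ is used in the lower bound, where functions in $K$ are truncated to make them valid CATEs for a bounded outcome. Let $\mathcal M_n^0(K)$ be the submodel with $X\sim\nu$, $\pi=1/2$ and binary $Y$. The condition on $\tau_s$ is automatic in this submodel, and it is always automatic for the VTE.

A **catalogue** $\mathcal C$ is a sequence of lists $\mathcal C_L$, for $L=1,2,4,\ldots$. The list $\mathcal C_L$ contains at most $e^L$ finite index sets, one of which is empty. For $\kappa\ge1$, its **working models of complexity $\kappa$** are the sets
$$V=\bigcup_{L\le\kappa}V_L,\qquad V_L\in\mathcal C_L,\qquad \sum_{L\le\kappa}\sqrt{L\,|V_L|}\le\kappa. \tag{1}$$
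There are at most $e^{2\kappa}$ of them, and each has at most $\kappa^2$ elements. With the minimum taken over these models, put
$$\Delta(\mathcal C,\kappa)=\sup_{\theta\in K}\min_V\sum_{j\notin V}\theta_j^2+\frac\kappa n,\qquad w_n(K)=\inf_{\mathcal C,\kappa}\Delta(\mathcal C,\kappa). \tag{2}$$
We call $w_n(K)$ the **width** of $K$.

The following result is the core of the paper. It says that a class with no good catalogue must contain signals that are hard to distinguish from zero. We use $|\cdot|_2$ for the Euclidean norm.

**Proposition 1.** *There is a universal constant $C_0$ with the following property. Let $K$ be solid and let $t=2^\ell$ for an integer $\ell\ge1$. If $w_n(K)>C_0t\ell^2/n$, then there is a prior on finitely many finitely supported points of $K$, invariant under coordinatewise sign changes, such that*
$$|\theta|_2^2=t/n\quad\text{and}\quad E\exp(n\langle\theta,\theta'\rangle)\le2,$$
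*where $\theta,\theta'$ are independent draws from the prior.*

### 2.3 TE-VIM estimation

#### 2.3.1 Estimation of $\Theta_s$

Fitting $k$ regressors reduces a residual sum of squares by an amount of order $k$. This reduction can be corrected, leaving a fluctuation of order $\sqrt k$. Searching over $e^L$ choices enlarges the fluctuation to $\sqrt{kL}+L$, which explains (1). Since pseudo-outcomes are heteroskedastic, we use the correction of Hartley et al. (1969) and Rao (1970); see also Cattaneo et al. (2018).

**Algorithm: Minimum adjusted residual variance**

1. On a separate sample, fit $\hat\mu\in[0,1]$ and $\hat\pi\in[1/B,1-1/B]$. Substitute them in $\varphi$ to obtain the vector $\hat{\boldsymbol\varphi}$ of $n$ pseudo-outcomes.
2. For each working model $V$, let $H_V$ be the hat matrix of the intercept and $\{e_j:j\in V\}$. Retain $V$ if all diagonal entries of $H_V$ are at most $1/10$.
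3. For each retained $V$, find the diagonal matrix $D_V$ for which $Q_V=(I-H_V)D_V(I-H_V)$ has unit diagonal. Set $\hat R=\min_V\hat{\boldsymbol\varphi}^\top Q_V\hat{\boldsymbol\varphi}/n$.
4. Repeat Steps 2 and 3 with $V\setminus J_s$ in place of $V$ to obtain $\hat R_s$. Return $\hat\Theta_s=\hat R_s-\hat R$.

Let $r=E(\hat\varphi\mid X)-\tau$. The usual double robustness calculation gives
$$|r|\le B|\pi-\hat\pi|\sum_a|\mu(a,\cdot)-\hat\mu(a,\cdot)|.$$
Thus $\|r\|=o_P(n^{-1/2})$ under (A1), and $r=0$ if $\hat\pi=\pi$.

**Theorem 1.** *Let $c_1=(40B^3)^{-1/2}$, let $1\le\kappa\le c_1\sqrt{n/\log n}$, and write $\Delta=\Delta(\mathcal C,\kappa)$. For every $P\in\mathcal M_n(K)$, conditionally on the sample used in Step 1,*
$$E|\hat\Theta_s-\Theta_s|\le C\{\sqrt{\Theta_s/n}+\Delta+\|r\|\}, \tag{3}$$
$$E|\hat\Theta_s-\Theta_s-\mathbb P_n\phi_s|\le C\{\Delta+\|r\|+n^{-1/2}\|\hat\varphi-\varphi\|\}, \tag{4}$$
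*where $C$ depends only on $B$.*

#### 2.3.2 Importance testing

The influence curve vanishes when $\Theta_s=0$, but (3) remains informative there. With known $\pi$, rejecting when $\hat\Theta_s>C\Delta/\alpha$ gives a test of level $\alpha$, by Markov's inequality. Its power is at least $1-\alpha$ once $\Theta_s$ exceeds a multiple of $\Delta$ that depends only on $\alpha$ and $B$. The next result limits what any test can do.

**Theorem 2.** *Let $K$ be solid. There is $c_2>0$, depending only on $B$, such that the following holds whenever*
$$1/n\le\delta\le c_2\min\{w_n(K_s),1\}/\log^2n.$$
*In $\mathcal M_n^0(K)$, every test of $\Theta_s=0$ against $\Theta_s\ge\delta$ has worst-case error probabilities summing to at least $2/5$. Every estimator of $\Theta_s$ has worst-case mean absolute error at least $\delta/10$.*

#### 2.3.3 The root-$n$ condition

**Corollary 1.** *Let $K$ be solid, possibly depending on $n$.*

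*(i) Suppose that $w_n(K)\le\tfrac12c_1(n\log n)^{-1/2}$, and choose a catalogue and complexity with $\Delta\le2w_n(K)$. If $P\in\mathcal M_n(K)$, (A1) holds and $\|\hat\varphi-\varphi\|=o_P(1)$, then*
$$\hat\Theta_s-\Theta_s=\mathbb P_n\phi_s+o_P(n^{-1/2}).$$
*With known $\pi$ and any $\hat\mu$, the mean absolute error is $O(n^{-1/2})$ uniformly over the model.*

*(ii) If some estimator of the VTE has mean absolute error $O(n^{-1/2})$ uniformly over $\mathcal M_n^0(K)$, then $w_n(K)=O(n^{-1/2}\log^2n)$. The same holds for $\Theta_s$, with $K_s$ in place of $K$.*

For the VTE, the two conditions differ by a factor $\log^{5/2}n$. Up to this factor, a solid class that permits root-$n$ estimation of the VTE in an ideal trial also permits it for every TE-VIM whose reduced CATE lies in the class. This remains true with dependent covariates of unknown law. In (i), exchanging the roles of two halves of the data and averaging gives the same expansion for the full sample.

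## 3 Examples

**Smooth effects.** Let $K=\{\theta:\sum_jj^{2\gamma/p}\theta_j^2\le1\}$, a Sobolev ball of order $\gamma$. Placing the first $\lfloor\kappa^2\rfloor$ indices in $\mathcal C_1$ gives $w_n\le2n^{-4\gamma/(4\gamma+p)}$. Corollary 1(i) then applies when $\gamma>p/4$, the classical threshold.

**Sparse effects.** Suppose that at most $q$ of $d\ge2$ coefficients are nonzero. Listing all supports at a level $L\asymp q\log d$ gives $w_n\le Cq\log d/n$, the familiar sparse regression rate.

**Interacting markers.** Let $\nu$ be uniform on $\{-1,1\}^p$. Let $K$ contain the coefficient vectors of norm at most one that involve only main effects and pairwise interactions of some unknown set of $q\ge2$ markers. If $p\ge q^3$, then
$$\min\Big(\frac14,\frac{q^{3/2}}{8n}\Big)\le w_n(K)\le C\,\frac{q^{3/2}\sqrt{\log p}+q\log p}{n}. \tag{5}$$

For the upper bound, list all marker sets at a level $L\asymp q\log p$.

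For the lower bound, take any catalogue and $\kappa\le q^{3/2}/8$. Levels $L>q/4$ contribute at most $4\kappa^2/q\le q^2/16$ terms to a working model. Levels $L\le q/4$ produce at most $e^{q/2}$ unions, and the pairs in each union involve at most $2\kappa^2$ markers. A uniformly random $q$-set has at least half its members among those markers with probability at most $2^q(2\kappa^2/p)^{q/2}\le8^{-q/2}$. By a union bound, some $q$-set has at most $q^2/8+q^2/16\le\frac34\binom q2$ of its pairs in any working model. The unit vector spread evenly over its pairs has squared approximation error at least $1/4$. This proves (5).

When $p$ is also polynomial in $n$, the root-$n$ threshold for the VTE is therefore $q=n^{1/3}$, up to logarithms. By comparison, estimating the $q^2$ or so coefficients costs squared error of order $q^2/n$ even if the markers are known, so (A2) calls for $q=o(n^{1/4})$. A fixed basis containing all interactions has more than $n$ terms throughout the range between these thresholds.

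## 4 Related work and extensions

### 4.1 Quadratic functionals and debiasing

The closest antecedent of our estimator is that of Laurent and Massart (2000). They select among linear models in Gaussian noise with penalties involving $\sqrt{kL}+L$. Theorem 1 combines their idea with chaining and a heteroskedasticity correction. The sum in (1) follows the pattern of Talagrand's (2014) chaining functional, and (2) is related to the nonlinear widths of Temlyakov (1998).

Lower bounds from random signs and second moments are classical (Ingster and Suslina, 2003). What is new is Proposition 1, which produces a nearly matching prior for an arbitrary solid class. Its statement was suggested by the duality between covers and spread measures in work on expectation thresholds (Frankston et al., 2021), although the proof does not use those results.

Higher-order influence functions and double cross-fitting weaken rate conditions given suitable approximating spaces (Robins et al., 2008; Newey and Robins, 2018; Chernozhukov and Shi, 2026). Structure-agnostic lower bounds take a worst case over classes with given error budgets (Balakrishnan et al., 2023; Gu et al., 2026), whereas Theorem 2 applies to each solid class separately. Morzywołek et al. (2025) test zero importance through a kernel embedding, which targets a different parameter from $\Theta_s$.

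### 4.2 The sequence model and undersmoothing

Suppose that $y_j=\theta_j+n^{-1/2}\xi_j$ with independent standard normal $\xi_j$. This represents white noise in any orthonormal basis, including wavelets. Rates for estimating $|\theta|_2^2$ or testing $\theta=0$ are known for quadratically convex sets (Donoho and Nussbaum, 1990; Neykov, 2023), for $\ell_p$ and Besov bodies (Baraud, 2002; Cai and Low, 2005), and for sparse vectors (Collier et al., 2017).

For convex orthosymmetric sets, Jia and Polyanskiy (2025) bound testing complexity from below in terms of estimation complexity. They show that this bound need not be tight, and identify a general characterization as a goal. Such sets are solid, so the next theorem covers them.

Write $a\approx b$ if $cb/\log^2n\le a+1/n\le Cb$ for universal constants $c,C>0$.

**Theorem 3.** *Let $K$ be a solid subset of the unit ball of $\ell_2$, and let $\rho=\sup_K|\theta|_2$.*

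*(i) The minimax mean absolute error for $|\theta|_2^2$ is $\approx w_n(K)+\rho/\sqrt n$.*

*(ii) The infimum of the $\delta$ for which $\theta=0$ can be tested against $\{\theta\in K:|\theta|_2^2\ge\delta\}$ with total error at most $1/3$ is $\approx w_n(K)$.*

*(iii) Over possibly randomized learners,*
$$\inf_{\hat\theta}\sup_{\theta\in K}\Big\{|E\hat\theta-\theta|_2^2+\big(n^{-1}E|\hat\theta-E\hat\theta|_2^2\big)^{1/2}\Big\}\approx w_n(K).$$

Parts (i) and (iii) explain the role of (A2) in this model. Up to logarithms, explained variance is root-$n$ estimable if and only if some learner has *bias* $n^{-1/4}$ and bounded total variance.

## 5 Conclusion

For solid classes, root-$n$ inference on treatment effect heterogeneity is governed by the product of the number of regressors and the information needed to select them. Least squares with adjusted residuals reaches the resulting threshold up to logarithms.

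The results have limits. The algorithm may search exponentially many models, and we make no claim about efficient computation. The upper bound for trial or observational data needs a bounded basis and $\kappa\le c_1\sqrt{n/\log n}$, so slower rates are characterized only in the sequence model. Finally, the converse does not cover non-solid classes such as neural networks. Some structural assumption is needed, since $|\theta|_2^2$ is known in advance on a sphere, however large its width.

## Appendix A: Proof of Proposition 1

Let $\mathcal X=\{(n\theta_j^2)_j:\theta\in K\}$. By solidity, $x\in\mathcal X$ and $0\le x'\le x$ imply $x'\in\mathcal X$.

Suppose that the prior in Proposition 1 does not exist. Attaching independent random signs then shows that
$$E\prod_j\cosh\sqrt{x_jx'_j}>2 \tag{6}$$
whenever $x,x'$ are independent draws from a law on finitely many finitely supported members of $\mathcal X$, each with coordinate sum $t$. From this we construct a catalogue with $\Delta\le C_0t\ell^2/n$. Constants in this Appendix are universal.

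### A.1 Construction of blocks

A *block* is a finite index set $V$ with a positive integer label $L$. Its *cost* is $\sqrt{L|V|}+L$.

**Lemma 1.** *Under (6), there is a collection of blocks, with at most $e^L$ carrying each label $L$, that has the following property. Let $q\in\{1,2,4,\ldots,t^2\}$ and $b=t/q$. If $|S|=q$ and $b1_S\in\mathcal X$, then some block $(V,L)$ has cost at most $C\ell\,b|S\cap V|$.*

*Proof.* Fix $q$ such that at least one such $S$ exists, and put $\lambda=\cosh b-1$. Associate with $S$ the vector $\Phi_S=(\lambda^{|T|/2}1\{T\subseteq S\})_T$, indexed by nonempty finite sets $T$. Then
$$1+\langle\Phi_S,\Phi_{S'}\rangle=(\cosh b)^{|S\cap S'|}.$$
By (6), every convex combination of the $\Phi_S$ has norm greater than one. The point $z^*$ of least norm in their closed convex hull is nonnegative and satisfies $\langle z^*,\Phi_S\rangle\ge|z^*|_2^2$. The unit vector $z=z^*/|z^*|_2$ therefore satisfies $\langle z,\Phi_S\rangle\ge1$ for every $S$. Hence each $S$ has some $m\in\{1,\ldots,q\}$ with
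$$\lambda^{m/2}\sum_{T\subseteq S,\,|T|=m}z_T\ge2^{-m}. \tag{7}$$
For each $m$ we define blocks, using $z$ alone, that serve all $S$ satisfying (7).

*Case $b\ge1$.* Here $\lambda\le e^b$, and the sum in (7) has at most $q^m$ terms. So some $m$-set $T\subseteq S$ has $z_T^2\ge(4q^2e^b)^{-m}$. Since $|z|_2=1$, at most $(4q^2e^b)^m\le e^{4\ell mb}$ sets of size $m$ meet this bound. Make each a block with label $L=20\ell mb$, which is an integer. The block $T$ has cost at most $2L=40\ell\,b|S\cap T|$.

*Case $b<1$.* Here $\lambda\le b^2$. Define a probability distribution $\mathsf P$ on ordered $m$-tuples of distinct indices, proportional to $z^2_{\{j_1,\ldots,j_m\}}$. Its normalizing constant is at most $m!$. Putting $\beta=\sqrt m/(4b)$, we obtain from (7) and $m!\ge(m/e)^m$ that
$$\sum_{\mathbf j\in S^m}\sqrt{\mathsf P(\mathbf j)}\ge\sqrt{m!}\,(2b)^{-m}\ge\beta^m. \tag{8}$$

Call a tuple *heavy* if its probability is at least $(8t)^{-2m}$. The other tuples contribute at most $q^m(8t)^{-m}\le(\beta/2)^m$ to (8).

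There are at most $m(8t)^{2m}$ proper prefixes of heavy tuples, counting the empty prefix. To each prefix $\mathbf i$ attach the unit vector with entries $u_j=\sqrt{\mathsf P(j\mid\mathbf i)}$, where $\mathsf P(\cdot\mid\mathbf i)$ is the conditional law of the next index. For a heavy tuple, $\sqrt{\mathsf P(\mathbf j)}$ is a product of $m$ such entries. If $\sum_{j\in S}u_j<\beta/2$ for all these vectors, then summing successively over $j_m,\ldots,j_1$ shows that heavy tuples contribute less than $(\beta/2)^m$. This contradicts (8). So one of the vectors satisfies
$$b\sum_{j\in S}u_j\ge\sqrt m/8. \tag{9}$$

We next replace $u$ by a set. Order its entries as $u_{(1)}\ge u_{(2)}\ge\cdots$, padding with zeros if needed, so that $u_{(k)}\le k^{-1/2}$. Let $V_k$ index the positive entries among the first $k$. Put $N=(32t)^2>m$ and $\epsilon=10^{-3}$. We claim that
$$b|S\cap V_k|>\epsilon\big(m+\sqrt{mk/\ell}\big)\quad\text{for some }m\le k\le N. \tag{10}$$

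Suppose not. By Cauchy–Schwarz and $b<1$, indices in $V_m$ contribute at most $b|S\cap V_m|^{1/2}\le\sqrt{2\epsilon m}$ to (9). Write $d_k=u_{(k)}-u_{(k+1)}$. For $j\notin V_m$,
$$u_j\le u_{(N)}+\sum_{k=m}^{N-1}d_k1\{j\in V_k\}.$$
We have $\sum_{k\ge m}d_k\le m^{-1/2}$. Summation by parts and Cauchy–Schwarz give
$$\sum_{k<N}d_k\sqrt k\le\sum_{k\le N}u_{(k)}k^{-1/2}\le\sqrt{1+\log N}\le4\sqrt\ell.$$
Indices outside $V_m$ therefore contribute at most $t/\sqrt N+5\epsilon\sqrt m$. The total is at most $(\sqrt{2\epsilon}+1/32+5\epsilon)\sqrt m<\sqrt m/8$, contradicting (9). This proves (10).

Make each $V_k$ with $k\le N$, for each prefix, a block with label $L=20\ell m$. There are at most $Nm(8t)^{2m}\le e^{15\ell m}$ of these. The block in (10) has cost at most $20\ell(m+\sqrt{mk/\ell})\le C\ell\,b|S\cap V_k|$.

*Counting.* In both cases, $q$ and $L$ determine $m$, and they give at most $e^{3L/4}$ blocks. There are $2\ell+1\le e^{L/4}$ values of $q$, because $L\ge20\ell$. ∎

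### A.2 Covering a member of the class

Fix $x\in\mathcal X$. First note that
$$\sum_j\min(x_j,1/t)\le t. \tag{11}$$
Otherwise some finitely supported $x'\le x$ would have sum $t$ and entries at most $1/t$. Then $\prod_j\cosh x'_j\le\exp(\sum_jx_j'^2/2)\le e^{1/2}$, contradicting (6) for a point mass.

We cover indices with blocks, in rounds $q=t^2,t^2/2,\ldots,1$. Let $R_q$ be the set of currently uncovered indices with $x_j\ge t/q$. While $|R_q|\ge q$, choose a $q$-subset $S$ of $R_q$ and add the block supplied by Lemma 1. This is permitted because $(t/q)1_S\le x$. The block has positive cost, so it meets $S$, and the round terminates.

Round $q$ starts with $|R_q|<2q$. For the first round this follows from (11), and for later rounds from the preceding stopping rule. Each newly covered index of $R_q$ is charged at most $C\ell t/q$, so a round costs at most $2C\ell t$. The total cost is therefore at most $\kappa_0=C't\ell^2$.

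At the end, $|R_q|<q$ for every $q$. No uncovered index has $x_j\ge t$. For each $q=2,4,\ldots,t^2$, uncovered entries in $[t/q,2t/q)$ sum to at most $2t$. Entries below $1/t$ sum to at most $t$, by (11). Hence
$$\sum_{j\text{ uncovered}}x_j\le5t\ell. \tag{12}$$

### A.3 Assembling the catalogue

Let $\mathcal C_1=\{\emptyset\}$. For each power of two $L\ge1$, let $\mathcal C_{2L}$ contain the unions of all sequences of blocks whose labels sum to at most $L$. An integer $h$ has $2^{h-1}$ compositions, so
$$|\mathcal C_{2L}|\le1+\sum_{h=1}^L2^{h-1}e^h\le(2e)^L\le e^{2L}.$$
This defines a catalogue, which does not depend on $x$.

Let $(U_i,L_i)$ be the blocks chosen for $x$, and write their costs as $L_i\gamma_i$. Order them so that $\gamma_1\ge\gamma_2\ge\cdots$, and note that $|U_i|\le L_i\gamma_i^2$. Put $\Lambda_i=L_1+\cdots+L_i$. Let $\gamma(y)=\gamma_i$ on $[\Lambda_{i-1},\Lambda_i)$, and let $\gamma(y)=0$ beyond the last block. Then $\gamma$ is nonincreasing and $\int\gamma\le\kappa_0$.

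Let $V_{2L}$ be the union of the $U_i$ with $L/2<\Lambda_i\le L$. Their labels sum to at most $L$, and each has $\gamma_i\le\gamma(L/2)$. Thus $V_{2L}\in\mathcal C_{2L}$ and $|V_{2L}|\le L\gamma(L/2)^2$. It follows that
$$\sum_L\sqrt{2L|V_{2L}|}\le\sqrt2\sum_LL\gamma(L/2)\le4\sqrt2\sum_L\int_{L/4}^{L/2}\gamma\le6\kappa_0.$$
Also $V_{2L}$ is empty unless $2L<4\kappa_0$. The covered set is therefore a working model of complexity $6\kappa_0$. By (12),
$$w_n(K)\le(5t\ell+6\kappa_0)/n\le C_0t\ell^2/n.\qquad∎$$

## Appendix B: Proof of Theorem 1

We condition on the sample used in Step 1, so that $\hat\varphi$ is a fixed function bounded by $B+1$. Constants depend only on $B$. We use two standard inequalities.

- *Hanson–Wright* (Rudelson and Vershynin, 2013). If $\varepsilon$ has independent, centered, uniformly sub-Gaussian entries, then with probability at least $1-2e^{-y}$,
$$|\varepsilon^\top\Gamma\varepsilon-E\varepsilon^\top\Gamma\varepsilon|\le C(\|\Gamma\|_F\sqrt y+\|\Gamma\|_{\rm op}\,y).$$
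- *Matrix Chernoff* (Tropp, 2012). Consider a sum of independent positive semidefinite $k\times k$ matrices of norm at most $R$, whose expectation has least eigenvalue at least $\lambda$. The least eigenvalue of the sum is at least $\lambda/2$ with probability at least $1-ke^{-\lambda/(8R)}$.

### B.1 The weights

Let $H$ be an orthogonal projection with diagonal entries $h_i\le1/10$. Put $M=I-H$ and $G=(M_{il}^2)_{i,l}$. The matrix $Q=MDM$, with $D=\operatorname{diag}(d)$, has unit diagonal exactly when $Gd=\mathbf 1$.

Since $\sum_{l\ne i}H_{il}^2=h_i(1-h_i)$, the symmetric matrix $I-G$ has absolute row sums at most $3/10$. Thus $G^{-1}$ exists and has norm at most $10/7$ on both $\ell_2$ and $\ell_\infty$. As $G\m    athbf 1=\mathbf 1-h$, we get $d=\mathbf 1+G^{-1}h\in[6/7,8/7]^n$. Therefore
$$0\preceq Q\preceq\tfrac87M. \tag{13}$$

For a second such projection $H'$, write $Q-Q'=M(D-D')M+F$, where $F=MD'M-M'D'M'$. Then $\|F\|_F\le\frac{16}7\|H-H'\|_F$. Taking diagonals gives $G(d-d')=-\operatorname{diag}F$, so $|d-d'|_2\le\frac{10}7\|F\|_F$. Hence
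$$\|Q-Q'\|_F\le6\|H-H'\|_F. \tag{14}$$

### B.2 The noise term

Let $W=X$ for the full regression and $W=X_{-s}$ for the reduced one. Write $g=E(\hat\varphi\mid W)$ and $\hat{\boldsymbol\varphi}=\mathbf g+\varepsilon$. Given $W_1,\ldots,W_n$, the matrices $Q_V$ are fixed and the $\varepsilon_i$ are independent, centered and bounded. We have
$$\hat{\boldsymbol\varphi}^\top Q_V\hat{\boldsymbol\varphi}-|\varepsilon|_2^2=\mathbf g^\top Q_V\mathbf g+2\varepsilon^\top Q_V\mathbf g+\varepsilon^\top(Q_V-I)\varepsilon.$$

For the last term, let $V^{(L)}=\bigcup_{L'\le L}V_{L'}$ and $V^{(1/2)}=\emptyset$. Removing regressors cannot increase leverage, so these submodels are retained whenever $V$ is. The increment $Q_{V^{(L)}}-Q_{V^{(L/2)}}$ has zero diagonal, so its quadratic form has mean zero. By (13) and (14), its operator norm is at most $8/7$ and its Frobenius norm is at most $6\sqrt{|V_L|}$.

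There are at most $e^{2L}$ choices of $(V_1,V_2,V_4,\ldots,V_L)$. For $u\ge1$, apply Hanson–Wright with $y=(2+u)L$ and take a union bound. Treat $Q_\emptyset-I$ in the same way, using (14) with $H'=0$. With probability at least $1-Ce^{-u}$, every retained $V$ satisfies
$$|\varepsilon^\top(Q_V-I)\varepsilon|\le Cu\Big\{1+\sum_{L\le\kappa}\big(\sqrt{L|V_L|}+L\big)\Big\}\le Cu\kappa.$$

For the middle term, (13) gives $|Q_V\mathbf g|_2^2\le\frac87\mathbf g^\top Q_V\mathbf g$. By Hoeffding's inequality and a union bound over $e^{2\kappa}$ models, with probability at least $1-2e^{-u}$,
$$2|\varepsilon^\top Q_V\mathbf g|\le C|Q_V\mathbf g|_2\sqrt{u\kappa}\le\tfrac12\mathbf g^\top Q_V\mathbf g+Cu\kappa.$$

Integrating these tails gives a random variable $\Xi\ge0$ with $E\Xi\le C\kappa$ such that, for every retained $V$,
$$\tfrac12\mathbf g^\top Q_V\mathbf g-\Xi\le\hat{\boldsymbol\varphi}^\top Q_V\hat{\boldsymbol\varphi}-|\varepsilon|_2^2\le\tfrac32\mathbf g^\top Q_V\mathbf g+\Xi. \tag{15}$$

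### B.3 The approximation term

The function $g$ is either $\tau+r$ or $\tau_s+E(r\mid X_{-s})$. The coefficients of $\tau_s$ on $J_s$ vanish. In either case, the definitions of $\Delta$ and $\mathcal M_n(K)$ give a nonrandom working model $V^*$, and a function $g^*$ in the span of its regressors, with $\|g-g^*\|^2\le C(\Delta+\|r\|^2)$.

There are $k\le2\kappa^2\le n/(20B^3\log n)$ such regressors, including the intercept. Their vector has squared norm at most $B^2k$ and second moment matrix at least $I/B$. By matrix Chernoff, their unnormalized Gram matrix is at least $nI/(2B)$, except with probability $ke^{-n/(8B^3k)}\le1/n$. On that event all leverages are at most $2B^3k/n\le1/10$. So $V^*$ is retained, and (13) gives
$$\mathbf g^\top Q_{V^*}\mathbf g/n\le\tfrac87\,\mathbb P_n(g-g^*)^2.$$

The empty model is always retained, so $\hat R$ and $\hat R_s$ are always bounded by a constant. Use the lower bound in (15) for every $V$ and the upper bound for $V^*$. This yields
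$$E|\hat R-\mathbb P_n(\hat\varphi-g)^2|\le C(\Delta+\|r\|^2),$$
and likewise for $\hat R_s$.

### B.4 Completing the proof

All functions involved are bounded. Replacing $g$ by $\tau$ or $\tau_s$ therefore changes the last bound by at most $C\|r\|$. Hence $E|\hat\Theta_s-\mathbb P_n\psi|\le C(\Delta+\|r\|)$, where
$$\psi=(\hat\varphi-\tau_s)^2-(\hat\varphi-\tau)^2=(\tau-\tau_s)(2\hat\varphi-\tau-\tau_s).$$
Now $E\psi=\Theta_s+2E\{(\tau-\tau_s)r\}$ and $E\psi^2\le C\Theta_s$, which gives (3). Also
$$\psi-\Theta_s-\phi_s=2(\tau-\tau_s)(\hat\varphi-\varphi).$$
This function has mean at most $C\|r\|$ in absolute value and standard deviation at most $C\|\hat\varphi-\varphi\|$, which gives (4). ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Choose a power of two $t\in[2n\delta,4n\delta)$. For sufficiently small $c_2$, the hypotheses imply
$$n\ge10,\qquad 2\le t\le n,\qquad C_0t(\log_2t)^2/n<w_n(K_s),\qquad \sigma^2:=B^2t/n\le1/(12\log n).$$
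Draw $\theta$ from the prior of Proposition 1 for $K_s$, and put $f=\sum_j\theta_je_j$. Let $\tau$ be $f$ truncated to $[-1,1]$, and let $\eta=\|f-\tau\|_{L_2(\nu)}$.

Hoeffding's inequality for the random signs gives $\Pr\{|f(x)|>y\}\le2e^{-y^2/(2\sigma^2)}$ at each $x$. Integrating,
$$E\eta^2\le4\sigma^2e^{-1/(2\sigma^2)}\le n^{-6}.$$
So the event $\mathcal G=\{\eta\le n^{-2}\}$ has prior probability at least $1-n^{-2}$.

Define $P_\tau$ by taking $X\sim\nu$, $\pi=1/2$ and
$$\Pr(Y=1\mid A,X)=\{1+(2A-1)\tau(X)\}/2.$$
Its CATE is $\tau$. On $\mathcal G$ it belongs to $\mathcal M_n^0(K)$. Since $E_\nu(f\mid X_{-s})=0$, it also has
$$\Theta_s\ge(\sqrt{t/n}-\eta)^2\ge t/(2n)\ge\delta.$$
Let $P_0$ be the corresponding law with zero CATE.

Under $P_0$, the variable $U=(2A-1)(2Y-1)$ is a uniform sign independent of $X$. The likelihood ratio is $\mathcal L_\tau=\prod_i\{1+U_i\tau(X_i)\}$. Define the possibly signed variable $\mathcal L_f$ in the same way. Then
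$$E_0\mathcal L_f=1,\qquad 0\le E_0\mathcal L_f\mathcal L_{f'}=(1+\langle\theta,\theta'\rangle)^n\le e^{n\langle\theta,\theta'\rangle}.$$
The prior average of $\mathcal L_f$ conditional on $\mathcal G$ thus has mean one and second moment at most $2(1-n^{-2})^{-2}$. Expanding the product shows that, on $\mathcal G$,
$$E_0|\mathcal L_f-\mathcal L_\tau|\le(1+\eta)^n-1\le e^{1/n}-1.$$
The total variation distance between $P_0^n$ and the mixture of $P_\tau^n$ conditional on $\mathcal G$ is therefore at most
$$\tfrac12\Big[\{2(1-n^{-2})^{-2}-1\}^{1/2}+e^{1/n}-1\Big]\le\tfrac35.$$
This proves the testing claim. Thresholding an estimator with worst-case mean absolute error $R$ at $\delta/2$ gives a test with total error at most $4R/\delta$. Hence $R\ge\delta/10$. ∎

**Corollary 1.** In (i), we have $\kappa\le n\Delta\le c_1\sqrt{n/\log n}$ and $\Delta=o(n^{-1/2})$, so Theorem 1 applies. In (ii), put $\delta=c_2\min\{w_n(K_s),1\}/\log^2n$. Either $\delta<1/n$, or Theorem 2 gives $\delta=O(n^{-1/2})$. The claim follows, noting that $K_s=K$ for the VTE. ∎

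## Appendix D: Proof of Theorem 3

Write $w=w_n(K)$, and note that $1/n\le w\le2$.

### D.1 Upper bounds

Choose a catalogue and complexity with $\Delta\le2w$. Let $T_V=\sum_{j\in V}(y_j^2-1/n)$ and $T^*=|\theta|_2^2+2n^{-1/2}\langle\theta,\xi\rangle$. Then
$$T^*-T_V=|\theta_{V^c}|_2^2+2n^{-1/2}\langle\theta_{V^c},\xi\rangle-n^{-1}\sum_{j\in V}(\xi_j^2-1).$$
Repeat Appendix B.2, taking the increments to be the coordinate projections onto $V^{(L)}\setminus V^{(L/2)}$. This needs no restriction on $\kappa$. Simultaneously for all working models,
$$\tfrac12|\theta_{V^c}|_2^2-\Xi/n\le T^*-T_V\le\tfrac32|\theta_{V^c}|_2^2+\Xi/n,\qquad E\Xi\le C\kappa.$$
A maximizer $\hat V$ of $T_V$ therefore satisfies
$$E\big|T_{\hat V}-|\theta|_2^2\big|\le C(w+|\theta|_2/\sqrt n),\qquad E|\theta_{\hat V^c}|_2^2\le Cw.$$
The first inequality gives (i). Thresholding $T_{\hat V}$ gives (ii).

For (iii), add and subtract independent Gaussian noise to obtain two independent observations with variance $2/n$. Select $\hat V$ using the first, and let $\hat\theta$ be the restriction of the second to $\hat V$. Its squared bias is at most $Cw$ by Jensen's inequality. Its total variance is at most $Cw+2\kappa^2/n\le Cnw^2$.

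### D.2 Lower bounds

We may assume that $nw/\log^2n$ exceeds a large constant, since otherwise the additive $1/n$ accounts for the term $w/\log^2n$. By (2), $w_{2n}(K)\ge w/2$. Proposition 1 at sample size $2n$ then gives a prior with
$$|\theta|_2^2=\delta\ge\max(1/n,\,cw/\log^2n),\qquad Ee^{2n\langle\theta,\theta'\rangle}\le2.$$
The mixture likelihood ratio against $\theta=0$ has second moment $Ee^{n\langle\theta,\theta'\rangle}\le2$. The total variation distance is thus at most $1/2$. This proves (ii) and the width term in (i).

For the remaining term in (i), we may assume $\rho>2/\sqrt n$. Take $\theta\in K$ with $|\theta|_2\ge\rho/2$ and shorten it by $n^{-1/2}$. The two laws have total variation distance below $1/2$, while the squared norms differ by at least $\rho/(2\sqrt n)$.

For (iii), suppose that a learner makes the criterion at most $v$ throughout $K$. At the origin, $E_0|\hat\theta|_2^2\le v+nv^2$. Let $\mathcal L_\theta$ be the likelihood ratio, and let $E_*$ denote averaging over the prior. By Cauchy–Schwarz and $ue^u\le e^{2u}$,
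$$\delta-\sqrt{\delta v}\le E_*\langle E_\theta\hat\theta,\theta\rangle=E_0\langle\hat\theta,E_*(\theta\mathcal L_\theta)\rangle$$
$$\le(v+nv^2)^{1/2}\big\{E_*\langle\theta,\theta'\rangle e^{n\langle\theta,\theta'\rangle}\big\}^{1/2}\le\sqrt{2v/n}+\sqrt2\,v.$$
Since $\delta\ge1/n$, this forces $v\ge c\delta$. ∎
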